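# A short analysis of Devroye's Maxwell-Jüttner generator

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye (2025) gave a rejection algorithm for the radius of a Maxwell-Jüttner random vector in $\mathbb{R}^d$, $d\ge 3$, and bounded its expected number of iterations by $e(3+\sqrt{\pi/4}+\sqrt{8/\kappa})$, where $\kappa=(d-2)/2$. We give a simpler, self-contained proof. For the same algorithm, it yields the smaller bound $1+5/\sqrt{\pi}<4$ in every dimension $d\ge3$ and for every shape parameter $\alpha>0$.

KEYWORDS AND PHRASES. Maxwell-Jüttner distribution. Rejection method. Log-concave densities. Random variate generation. Expected time analysis.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05.

## 1. Introduction

In a relativistic gas at equilibrium, the momentum $y\in\mathbb{R}^d$ of a particle has a density proportional to $\exp(-\alpha\sqrt{1+\|y\|^2})$, where $\alpha>0$ is the inverse temperature. This is the Maxwell-Jüttner law (Jüttner, 1911, for $d=3$). The direction of $y$ is uniform, so the sampling problem reduces to that for the radius, whose density is

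$$f(x)\propto x^{d-1}e^{-\alpha\sqrt{1+x^2}},\qquad x>0. \tag{1}$$

Devroye (2025) designed a rejection algorithm for (1). His Theorem 1 says that for all $\alpha>0$ and $d\ge3$, its expected number of iterations is at most

$$e\left(3+\sqrt{\frac{\pi}{4}}+\sqrt{\frac{8}{\kappa}}\right),\qquad \kappa=\frac{d-2}{2}. \tag{2}$$

This bound decreases from about $21.44$ at $d=3$ to about $10.56$ as $d\to\infty$.

This note gives a simpler proof, which also replaces (2) by $1+5/\sqrt\pi=3.82\ldots$. Devroye's envelope has a gaussian left piece, a flat middle piece and an exponential right piece. Two observations suffice.

* The area under the target is at least the area of the gaussian piece. So we need only compare the three pieces with each other.
* After scaling, the curvature at the mode and the decay rate of the exponential piece are two sums whose corresponding terms agree within a factor of three.

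Like Devroye, we bound a ratio of areas, and the gaussian comparison (5) below is his. The main saving is in the decay rate. He keeps one of its three terms, and must then relate that term to the curvature through separate upper and lower estimates involving the mode and the dimension. Keeping all three terms replaces this chain by a single inequality, (9). That inequality is an instance of the gradient bound for self-concordant functions (Nesterov and Nemirovskii, 1994; Nesterov, 2004, Theorem 4.1.7). We check it directly and use nothing from that theory.

For $d=3$, earlier generators include those of Sobol (1976), of Canfield, Howard and Liang (1987), whose change of variable is used below, and of Swisdak (2013) and Zenitani (2024). For log-concave densities, one can draw tangents where the log-density is exactly one below its maximum (see Devroye, 2014), but locating these points generally takes a root finder. The algorithm studied here places its tangent using the curvature at the mode. Power (2026) reports a uniform bound for the same placement in a different family of densities, with the calculation omitted.

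## 2. The algorithm

The construction in this section is that of Devroye (2025). We verify every property of it that we use.

Fix $\alpha>0$ and $d\ge3$. The substitution $z=\alpha(\sqrt{1+x^2}-1)$ gives $\alpha^2x^2=z(z+2\alpha)$ and $\alpha^2x\,dx=(z+\alpha)\,dz$. It turns (1) into a density proportional to

$$e^{\rho(z)}\stackrel{\text{def}}{=}e^{-z}\prod_{j=0}^2(z+j\alpha)^{w_j},\qquad z>0, \tag{3}$$

where $(w_0,w_1,w_2)=(\kappa,1,\kappa)$. Put $\rho(z)=-\infty$ for $z\le0$. For $z>0$,

$$\rho'(z)=\sum_j\frac{w_j}{z+j\alpha}-1,\qquad \rho''(z)=-\sum_j\frac{w_j}{(z+j\alpha)^2}. \tag{4}$$

As $\rho'$ decreases strictly from $\infty$ to $-1$, it has a unique zero $m>0$, the mode. Define

$$\Delta=\sqrt{\frac{2}{|\rho''(m)|}},\qquad z^+=m+\Delta,\qquad \delta=\frac{\rho(m)-\rho(z^+)}{|\rho'(z^+)|}.$$

Concavity of $\rho$ gives $0\le\delta\le\Delta$.

The function $\rho(z)-\rho(m)+(z-m)^2/\Delta^2$ and its first two derivatives vanish at $m$. Since $\rho''$ is increasing, this function is concave on $(0,m]$ and convex on $[m,\infty)$. Writing $\varphi(z)=e^{\rho(m)-(z-m)^2/\Delta^2}$, we obtain

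$$e^{\rho}\le\varphi\ \text{ on }(-\infty,m],\qquad e^{\rho}\ge\varphi\ \text{ on }[m,\infty). \tag{5}$$

Also, $\rho$ lies below its tangents at $m$ and $z^+$, which cross at $z^+-\delta$. Hence $e^\rho\le h$ on $\mathbb{R}$, where

$$h(z)=\begin{cases}\varphi(z)&\text{if }z<m,\\ e^{\rho(m)}&\text{if }m\le z\le z^+-\delta,\\ e^{\rho(m)+\rho'(z^+)(z-z^++\delta)}&\text{if }z>z^+-\delta.\end{cases}$$

From left to right, the three pieces have areas

$$p_\ell=\frac{\sqrt\pi}{2}\,\Delta e^{\rho(m)},\qquad p_m=(\Delta-\delta)e^{\rho(m)},\qquad p_r=\frac{e^{\rho(m)}}{|\rho'(z^+)|}. \tag{6}$$

Let $p=p_\ell+p_m+p_r$. Below, $U$ and $V$ are uniform on $[0,1]$, $N$ is standard normal, and $E$ and $E'$ are standard exponential. All draws are independent.

**Devroye's algorithm for density (1)**

```
compute m, Δ, z⁺, δ, p_ℓ, p_m, p_r, p
repeat  draw U, V, N, E, E'
        if V < p_ℓ/p            then Z ← m − Δ|N|/√2
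        else if V > 1 − p_r/p   then Z ← z⁺ − δ + E/|ρ'(z⁺)|
        else                         Z ← m + U(Δ − δ)
until   log h(Z) − E' ≤ ρ(Z)
return  X ← √((1 + Z/α)² − 1)
```

In the three branches, $\log h(Z)$ equals $\rho(m)-N^2/2$, $\rho(m)-E$ and $\rho(m)$, respectively. The stopping rule therefore combines the three tests of the original listing. A proposal $Z\le0$ is rejected and counts as an iteration.

Each proposal has density $h/p$ and is accepted with conditional probability $e^{\rho(Z)}/h(Z)$. So the accepted proposal has a density proportional to $e^\rho$, the output $X$ has density (1), and the number $T$ of iterations is geometric with

$$\mathbf{E}\{T\}=\frac{p}{\int_0^\infty e^{\rho(z)}\,dz}. \tag{7}$$

## 3. A simple proof

THEOREM 1. *For all $\alpha>0$ and $d\ge3$, the number $T$ of iterations of Devroye's algorithm satisfies*

$$\mathbf{E}\{T\}\le1+\frac{5}{\sqrt\pi}<4.$$

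*In particular, $\mathbf{E}\{T\}\le e\left(3+\sqrt{\pi/4}+\sqrt{8/\kappa}\right)$, where $\kappa=(d-2)/2$.*

Proof. Set $y_j=\Delta/(m+j\alpha)>0$. By (4), the definition of $\Delta$ reads

$$\sum_j w_jy_j^2=2. \tag{8}$$

Each $w_j$ is at least $1/2$, so each $y_j$ is at most $2$. Since $|\rho'(z^+)|=\rho'(m)-\rho'(m+\Delta)$,

$$\Delta|\rho'(z^+)|=\sum_jw_j\left(y_j-\frac{y_j}{1+y_j}\right)=\sum_j\frac{w_jy_j^2}{1+y_j}\ge\frac23. \tag{9}$$

By (5), the denominator in (7) is at least $\int_m^\infty\varphi=p_\ell$. Thus, by (6) and (9),

$$\mathbf{E}\{T\}\le1+\frac{p_m+p_r}{p_\ell}\le1+\frac{1+3/2}{\sqrt\pi/2}=1+\frac5{\sqrt\pi}.\qquad\square$$

The dependence on the dimension can be kept if desired. By (8), $y_j\le y_0\le\sqrt{2/\kappa}$, where the bound on $y_0=\Delta/m$ is one that Devroye also uses. The right side of (9) then becomes $2/(1+\sqrt{2/\kappa})$, which gives

$$\mathbf{E}\{T\}\le1+\frac{3+\sqrt{2/\kappa}}{\sqrt\pi}.$$

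Finally, neither the number of factors in (3) nor the spacing of their roots played a role. With $j\alpha$ replaced by $a_j$, the same loop samples any density on $(0,\infty)$ proportional to $e^{-z}\prod_{j=0}^n(z+a_j)^{w_j}$, where $a_0=0$, all $a_j\ge0$ and all $w_j\ge1/2$, provided that the mode is available. The same proof bounds its expected number of iterations by $1+5/\sqrt\pi$.
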